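# RADIANT FUNCTIONS AND THE COMPLEXITY OF MINIMIZATION WITH MIN-TYPE SUPPORTS

Claude

*Autonomous unpublished manuscript*

**Abstract:** A radiant function is to be minimized over the unit ball of $\mathbb R^n$. An oracle returns, at any point, a supporting minimum of at most $k$ affine functions with slopes of norm at most one. For fixed $k\ge2$ we show that, as the accuracy $\varepsilon$ tends to zero, the optimal number of oracle calls is a power of $1/\varepsilon$ with exponent $(1-2^{-k})n+O_k(n/\log n)$. The lower bound covers randomized methods, and the upper bound is given by the generalized cutting plane method. For $k=n$ we show that a bound $o(\varepsilon^{-n})$ in infinitely many dimensions would imply the Kakeya conjecture for upper Minkowski dimension in all dimensions. The dimension-free complexity is $k^{\Theta(1/\varepsilon^2)}$ for $k\ge2$ and small $\varepsilon$.

**Key words:** *radiant function, min-type function, abstract convexity, cutting plane method, oracle complexity, Besicovitch set*

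**Mathematics Subject Classification:** *90C26, 52A01, 52A30, 68Q17, 28A78*

## 1 Introduction

In this paper we ask how much min-type supports help in global minimization.

A function $f:\mathbb R^n\to\mathbb R$ is radiant if $f(\lambda x)\le\lambda f(x)$ for all $x$ and all $\lambda\in[0,1]$. Let $\mathcal H_k$ be the set of functions

$$h(x)=\min_{l=1}^{k}\{\langle a_l,x\rangle-c_l\},\qquad a_l\in\mathbb R^n,\ c_l\ge0, \tag{1.1}$$

where pieces may repeat. Rubinov and Shveidel [14] proved that every lower semicontinuous radiant function is an upper envelope of functions from $\mathcal H_{n+1}$, and studied when a support exists at a given point. Such supports are the input of the generalized cutting plane and cutting angle methods, whose convergence is known [1, 2, 13].

Let $N(n,k,\varepsilon)$ be the number of supports (1.1) with $\|a_l\|\le1$ that the best method needs to find an $\varepsilon$-minimizer on the unit ball. For $k=1$ the problem is convex and $N=O(n\log(1/\varepsilon))$ [9]. For every $k$, grid search gives $N=O_n(\varepsilon^{-n})$. We study the range between these bounds. Denote by $\underline\alpha(n,k)$ and $\overline\alpha(n,k)$ the lower and upper limits of $\log N(n,k,\varepsilon)/\log(1/\varepsilon)$ as $\varepsilon\to0$.

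The first part of the paper (Sections 2–5) shows that for $k\ge2$ and $n\ge2^k$

$$(1-2^{-k})(n-2^k+1)\le\underline\alpha(n,k)\le\overline\alpha(n,k)\le(1-2^{-k})n+\frac{C_kn}{\log n}. \tag{1.2}$$

Thus in high dimension a second piece raises the exponent from $0$ to about $3n/4$, and each further piece halves the advantage over grid search. The upper bound holds for the generalized cutting plane method, which is therefore optimal in the leading term. We do not determine the exact exponent for a given pair $(n,k)$.

The second part (Section 6) treats $k=n$, one piece fewer than in [14]. A Besicovitch set is a bounded set containing a unit segment in every direction. The Kakeya conjecture, in its upper Minkowski form, says that such a set has full upper Minkowski dimension. It is proved in $\mathbb R^3$ [15] and announced in $\mathbb R^4$ [10]. We show that it follows in every dimension if

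$$N(n,n,\varepsilon)=o(\varepsilon^{-n})\quad\text{for infinitely many }n. \tag{1.3}$$

The closest earlier work concerns the minimal distance problem. It asks how many points of the unit cube can carry lines so that each line stays at distance at least $\delta$ from the other points. In the plane the answer is $\delta^{-3/2+o(1)}$, by Cohen, Pohoata and Zakharov [4] and Pohoata [11]; see also [5]. Maldague, Wang and Zakharov [7] obtained a power saving over $\delta^{-3}$ in $\mathbb R^3$ and raised the question of higher dimensions. Section 6 shows that even the bound $o(\delta^{-n})$, for infinitely many $n$, implies the Kakeya conjecture in the above form.

Several ideas are borrowed.

- The use of traces and norms in totally real fields is Pohoata's [11].
- The doubling of block sizes in Section 3 was prompted by a recollection of a similar pattern in finite geometry. We have no reference for it and claim no priority.
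- Section 4 follows the scheme of [4], which goes back to Roth: pass to a densest box, count coarse incidences, and compare scales by Fourier analysis. Lemma 4.5 is related to correlation rounding [12].
- Projective maps and products were used to connect line extensions with the Kakeya problem by Keleti [6].

We use the following notation:

$B$ is the closed unit ball of $\mathbb R^n$, and $\|\cdot\|$ is the Euclidean or operator norm;

$\mathcal H_k^1$ is the set of functions (1.1) with all $\|a_l\|\le1$;

$|S|$ is the cardinality of $S$;

logarithms and entropies are to base $2$;

integer parts $\lfloor\cdot\rfloor$ and fractional parts are taken entrywise.

## 2 Min-type Supports

**Definition 2.1** *A $k$-problem is a radiant function $f$ together with an oracle $x\mapsto h_x\in\mathcal H_k^1$ $(x\in B)$ such that $h_x\le f$ on $B$ and $h_x(x)=f(x)$. The number $N(n,k,\varepsilon)$ is the least $N$ such that some method, possibly randomized, on every $k$-problem makes at most $N$ calls and, with probability at least $2/3$, returns $y\in B$ with $f(y)\le\min_Bf+\varepsilon$.*

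Only oracle calls are counted. All our lower bounds rest on the following lemma.

**Lemma 2.1** *Let $P\subset B$ be finite and nonempty, and let $\gamma,\theta>0$. Suppose that for each $x\in B$ there are $a_1,\dots,a_k\in B$ and a set $P_x\subset P$ with $|P_x|\le\theta|P|$ such that*

$$\min_l\langle a_l,w-x\rangle\le-\gamma\qquad(w\in P\setminus P_x). \tag{2.1}$$

*Then $N(n,k,\gamma/2)\ge 2/(3\theta)-1$.*

*Proof.* Let $X$ be a finite $\gamma/4$-net of $B$. For $x\in X$ put $g_x(y)=\min_l\langle a_l,y-x\rangle-1$, so that $g_x\in\mathcal H_k^1$. For $w\in P$ let $f_w$ be the maximum of the constant $-1-\gamma$ and of all $g_x$ with $w\notin P_x$. Then $f_w$ is radiant and $\min_Bf_w=f_w(w)=-1-\gamma$.

For $y\in B$ choose $x(y)\in X$ maximizing $g_x(y)$. This maximum is at least $-1-\gamma/4$. If $w\notin P_{x(y)}$, then $g_{x(y)}$ supports $f_w$ at $y$, and $y$ is not a $\gamma/2$-minimizer. In this case let the oracle of $f_w$ return $g_{x(y)}$. Otherwise let it return any function active in the maximum.

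Fix the random choices of a method and run it with the answers $g_{x(y)}$. Its queries and output are at most $N+1$ points $y$. If $w$ lies in none of the corresponding sets $P_{x(y)}$, the run on $f_w$ is the same and fails. Averaging over $w$ and the random choices gives $(N+1)\theta\ge2/3$. □

By rescaling, it is enough to have $P$ and the $a_l$ bounded by a constant, with (2.1) valid for all $x\in\mathbb R^n$. We also use the following fact: if $\Lambda_{p+1}=-(\Lambda_1+\dots+\Lambda_p)$, then

$$\min_{l\le p+1}\Lambda_l\le-\frac1p\max_{l\le p}|\Lambda_l|. \tag{2.2}$$

**Theorem 2.1** *There is an absolute constant $c>0$ such that for $k\ge2$ and $0<\varepsilon\le1/8$*

$$\tfrac23k^{c/\varepsilon^2}-1\le\sup_nN(n,k,\varepsilon)\le k^{\lceil1/\varepsilon^2\rceil}.$$

*Proof.* Build a tree with root $0$. The children of $x$ are the projections onto $B$ of the points $x-\varepsilon a_l$, where the $a_l$ are the slopes of $h_x$. Let $x^*$ be a minimizer. If $f(x)>f(x^*)+\varepsilon$, then $\langle a_l,x-x^*\rangle>\varepsilon$ for some $l$. For that child the squared distance to $x^*$ drops by more than $\varepsilon^2$. So the first $\lceil1/\varepsilon^2\rceil$ levels contain an $\varepsilon$-minimizer.

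For the lower bound put $r=\lfloor k/2\rfloor$ and $m=\lfloor1/(16\varepsilon^2)\rfloor\ge4$. Let $P\subset(\mathbb R^r)^m$ consist of the vectors each of whose blocks is a signed coordinate vector divided by $\sqrt m$. Put $\gamma=1/(2\sqrt m)$, so that $2\varepsilon\le\gamma\le1/4$.

If some block of $x$ has all entries of modulus at most $\gamma$, the $2r$ signed coordinate vectors of that block give (2.1) with $P_x=\emptyset$. Otherwise $\langle w',x\rangle>1/2$ for some $w'\in P$. The single slope $w'$ then gives (2.1) with $P_x=\{w:\langle w',w\rangle>1/4\}$. By Hoeffding's inequality and a union bound,
$$|P_x|/|P|\le\min\{e^{-m/32},\,2^m(2r)^{-m/4}\}\le k^{-c/\varepsilon^2}.$$
Apply Lemma 2.1. □

## 3 Lower Bounds

By (2.2), $k$ pieces can test $k-1$ linear equations, and they can test one inequality as well. An inequality separates points in convex position, but a method can defeat it by querying inside their convex hull. We shall prevent this by adding coordinates that allow every such query to be answered with two pieces.

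Fix integers $k,m,p\ge1$ and put $D=2^k-1$. Let $K\subset\mathbb R$ be a totally real number field of degree greater than $Dp$, for instance $\mathbb Q(\cos(2\pi/q))$ with $q$ a large prime. Choose disjoint sets $\Sigma_1,\dots,\Sigma_D$, called blocks, of $p$ non-identity embeddings of $K$. Every nonzero algebraic integer $y\in K$ satisfies

$$|y|\ge\prod_{\sigma\ne\mathrm{id}}|\sigma(y)|^{-1}. \tag{3.1}$$

The vectors $(\sigma(y))_\sigma$ of algebraic integers form a full lattice. Let $c_0$ be its covering radius in the maximum norm.

Let $\Delta$ be a large constant, let $Y\to\infty$, and put $\delta=Y^{-2^kp}$. Constants in this section do not depend on $Y$. For each $g\in(\Delta\mathbb Z\cap[0,Y])^{\Sigma_j}$ choose an algebraic integer whose conjugates are within $c_0$ of $g$ on $\Sigma_j$ and within $c_0$ of $0$ at all other embeddings. These integers form a set $S_j$.

For $v=(v^1,\dots,v^D)\in S_1\times\dots\times S_D$ and $J\subset\{1,\dots,D\}$ put

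$$v^J=\sum_{j\in J}v^j,\qquad v^*=\sum_{j=1}^Dv^j,\qquad T_J(y)=\sum_{j\in J}\sum_{\sigma\in\Sigma_j}\sigma(y).$$

The $2^{D+1}$ quantities $T_J(v^Jv^*)$ and $T_J((v^J)^2)$ are $O(Y^2)$. So there is a set $V$ of tuples on which each of them varies by at most $1$, with

$$|V|\ge cY^{Dp-2^{D+2}}. \tag{3.2}$$

For $\mathbf v\in V^m$ define $\mathbf v^j,\mathbf v^J,\mathbf v^*\in\mathbb R^m$ coordinatewise. These vectors are bounded. Put

$$z_j(\mathbf v)=\langle\mathbf v^j,\mathbf v^*\rangle,\qquad J_l=\{2^{l-1},\dots,2^l-1\}\quad(1\le l\le k).$$

**Lemma 3.1** *If $\Delta$ is large enough, the following hold for all $\mathbf v,\mathbf w\in V^m$.*

1) *If $\mathbf v^j\ne\mathbf w^j$ for some $j\in J$, then $T_J(\langle\mathbf v^J,\mathbf w^*-\mathbf v^*\rangle)<-m$.*

2) *Let $\mathbf v\ne\mathbf w$, and let the least $j$ with $\mathbf v^j\ne\mathbf w^j$ lie in $J_l$. Then $|\langle\mathbf v^{J_l},\mathbf w^*-\mathbf v^*\rangle|\ge c\delta$. If $l=k$, then also $\|\mathbf w^*-\mathbf v^*\|^2\ge c\delta$.*

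3) *If $\zeta\in z_j(V^m)$ and $\zeta\ne z_j(\mathbf v)$, then $|z_j(\mathbf w)-\zeta-\langle\mathbf v^j,\mathbf w^*-\mathbf v^*\rangle|\ge c\delta$.*

*Proof.* 1) For $v,w\in V$ write $s=v^J$, $s'=w^J$ and $\|y\|_J^2=T_J(y^2)$. Then

$$s(w^*-v^*)=(s'w^*-sv^*)+\tfrac12(s^2-s'^2)-\tfrac12(s-s')^2+(s-s')(w^*-s').$$

On the blocks indexed by $J$, the conjugates of $w^*-s'$ have modulus at most $Dc_0$. By the choice of $V$,
$$T_J(s(w^*-v^*))\le C-\tfrac14\|s-s'\|_J^2,$$
with $C$ independent of $\Delta$. If $v^j\ne w^j$ for some $j\in J$, then $\|s-s'\|_J\ge\Delta-2Dc_0$. Sum over the $m$ coordinates and take $\Delta$ large.

2) By 1), the inner product is a nonzero algebraic integer. The conjugates of $\mathbf w^*-\mathbf v^*$ are $O(1)$ on the blocks before $J_l$. So the conjugates of the inner product are $O(Y^2)$ on $2^{l-1}$ blocks, $O(Y)$ on the $2^k-2^l$ later blocks, and $O(1)$ elsewhere. Now (3.1) gives the first bound. If $l=k$, a nonzero entry of $\mathbf w^*-\mathbf v^*$ has conjugates $O(Y)$ on $2^{k-1}$ blocks and $O(1)$ elsewhere. Its modulus is therefore at least $c\delta^{1/2}$.

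3) Denote the expression by $y$. If $\mathbf w^j=\mathbf v^j$, then $y=z_j(\mathbf v)-\zeta\ne0$. Otherwise 1) and the bound $T_{\{j\}}(z_j(\mathbf w)-\zeta)\ge-m$ give $T_{\{j\}}(y)>0$, so again $y\ne0$. The conjugates of $y$ are $O(Y^2)$ on one block, $O(Y)$ on $D-1$ blocks, and $O(1)$ elsewhere. Apply (3.1). □

**Theorem 3.1**

1) *If $k\ge2$ and $n\ge2^k$, then $\underline\alpha(n,k)\ge(1-2^{-k})(n-2^k+1)$.*

2) *For all $k,n\ge1$ we have $\underline\alpha(n,k+1)\ge(1-2^{-k})n$.*

*Proof.* 1) Let $m=n-D$, and let $P$ consist of the points
$$P(\mathbf w)=(\mathbf w^*,z_1(\mathbf w),\dots,z_D(\mathbf w)),\qquad\mathbf w\in V^m.$$
They are bounded, and they are distinct by Lemma 3.1. We verify (2.1) with $\gamma\asymp\delta$ and $|P_x|\le1$.

Let $c'$ be a small constant. Suppose some coordinate of $x$ is at distance at least $c'\delta$ from all values of that coordinate on $P$. Then the corresponding coordinate vector and its negative suffice.

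Otherwise $x$ is within $\sqrt n\,c'\delta$ of a point $x'=(\mathbf v^*,\zeta_1,\dots,\zeta_D)$ with $\mathbf v\in V^m$ and $\zeta_j\in z_j(V^m)$. Since $c'$ is small, it is enough to treat $x'$. There are two cases.

(i) $\zeta_j\ne z_j(\mathbf v)$ for some $j$. Use the two forms $(y,z)\mapsto\pm(z_j-\langle\mathbf v^j,y\rangle)$ and Lemma 3.1, part 3).

(ii) $x'=P(\mathbf v)$. Put

$$\Lambda_0(y,z)=2\langle\mathbf v^*,y\rangle-\sum_jz_j,\qquad\Lambda_l(y,z)=\langle\mathbf v^{J_l},y\rangle\ \ (1\le l<k),\qquad\Lambda_k=-\sum_{l=1}^{k-1}\Lambda_l.$$

Since $\sum_jz_j(\mathbf w)=\|\mathbf w^*\|^2$, we have $\Lambda_0(P(\mathbf w)-x')=-\|\mathbf w^*-\mathbf v^*\|^2$. By (2.2) and Lemma 3.1, part 2),

$$\min_{1\le l\le k}(\Lambda_0+\Lambda_l)(P(\mathbf w)-x')\le-c\delta\qquad(\mathbf w\ne\mathbf v).$$

Lemma 2.1 gives $N(n,k,c\delta)\ge\frac23|V|^m-1$ for all large real $Y$. By (3.2), $\underline\alpha(n,k)\ge m(D-2^{D+2}/p)/2^k$. Let $p\to\infty$.

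2) Take $m=n$ and $P=\{\mathbf w^*:\mathbf w\in V^n\}$. Use coordinate vectors as before. Near $\mathbf v^*$ use the $k$ slopes $\mathbf v^{J_l}$ and the negative of their sum. The count is the same. □

**Corollary 3.1** *If $n\to\infty$ and $k-\log n\to\infty$, then $\underline\alpha(n,k)=n-o(1)$.*

## 4 Separated Sequences

The upper bound in (1.2) requires the following estimate.

**Theorem 4.1** *For every $k\ge1$ there is $C_k$ with the following property. Let $n\ge2$, $0<\delta\le1$ and $x_1,\dots,x_M\in B$. Let $A_1,\dots,A_M$ be $k\times n$ matrices with rows in $B$ such that*

$$\|A_i(x_j-x_i)\|\ge\delta\qquad(i<j). \tag{4.1}$$

*Then $M\le C(n,k)\,\delta^{-(1-2^{-k})n-C_kn/\log n}$.*

We need two known inequalities.

**Proposition 4.1** *([8]) Let $g$ be a function of $n$ independent variables that changes by at most $b$ when one variable changes. Then $\mathbb P(|g-\mathbb Eg|>\tau)\le2\exp(-2\tau^2/(nb^2))$.*

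**Proposition 4.2** *(double large sieve; [3], Lemma 2.4) Let $(y_i)$ and $(z_j)$ be finite families in $\mathbb R^n$ with $\|y_i\|_\infty\le Y$ and $\|z_j\|_\infty\le1$, and let $|\alpha_i|=|\beta_j|=1$. Then, with an absolute constant $C$,*

$$\Big|\sum_{i,j}\alpha_i\beta_je^{2\pi\mathrm i\langle y_i,z_j\rangle}\Big|^2\le C^n(1+Y)^nN_1N_2.$$

*Here $N_1$ counts the pairs $(i,i')$ with $\|y_i-y_{i'}\|_\infty\le1/2$, and $N_2$ counts the pairs $(j,j')$ with $\|z_j-z_{j'}\|_\infty\le1/(2Y)$.*

The points $x_i$ are $\delta/\sqrt k$-separated. So the theorem holds for bounded $n$ once $C_k$ is large, and we may assume that $n$ is large. In this section constants in $O(\cdot)$ depend only on $k$. Put

$$L=\lfloor\tfrac16\log n\rfloor,\quad t_0=\lceil\log^3n\rceil,\quad d=4^Lt_0,\quad\eta=K_0/L,\quad\kappa=(1+\eta)n.$$

The constant $K_0=K_0(k)$ is chosen at the end. We take $n$ so large that $\eta\le1$; then no implied constant depends on $K_0$. Note that $d=O(n^{1/3}\log^3n)$.

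Define $\psi$ by $\psi(s)=s$ for $s\ge0$ and $\psi'(s)=\max\{0,1+s/d\}$ for $s\le0$. Then $\psi\ge-d/2$, and $\psi'$ is $1/d$-Lipschitz. For an invertible $k\times k$ matrix $G$ with singular values $\sigma_1\ge\dots\ge\sigma_k$ put

$$\varphi(G)=\sum_{l=1}^k2^{-l}\psi(\log\sigma_l).$$

For $\lambda\in\mathbb R^k$ put $R_\lambda=(1+\|\lambda\|^2)^{1/2}$ and $T_\lambda=(I+\lambda\lambda^T)^{-1/2}$.

**Lemma 4.1** *If $\lambda=G^T\xi$ with $\|\xi\|\le1$, then*
$$\varphi(G/R_\lambda)+\varphi(GT_\lambda)\le2\varphi(G)-\log R_\lambda+k/2.$$

*Proof.* Write $R=R_\lambda$ and $T=T_\lambda$. Let $s_l$ and $s'_l$ be the logarithms of the singular values of $G$ and $GT$, and let $m(y)=|\{l:s_l>y\}|$. Then

$$\varphi(G)-\varphi(G/R)\ge\sum_l2^{-l}\min\{\max\{s_l,0\},\log R\}=\int_0^{\log R}(1-2^{-m(y)})\,dy.$$

Next, $(GT^2G^T)^{-1}=(GG^T)^{-1}+\xi\xi^T$. Interlacing and Weyl's inequality give $s_l\ge s_l'\ge s_{l+1}$ (with $s_{k+1}=-\infty$) and $4^{-s'_l}\le4^{-s_l}+1$.

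So the intervals $(s'_l,s_l)$ are disjoint, $m(y)=l$ on the $l$-th of them, and each has length at most $1/2$ below zero. Their total length is $\log R$, because $\det T=1/R$. Since $2^{-m(y)}$ is nondecreasing,

$$\varphi(G)-\varphi(GT)\ge\int_0^{\log R}2^{-m(y)}\,dy-k/2.$$

Add the two estimates. □

A *frame* is a pair $F=(b,Q)$, where $b>0$ and $Q$ is an invertible $k\times k$ matrix. Put $\varphi(F)=\varphi(bQ/\delta)$. Let $x_{ic}$ be the $c$-th coordinate of $x_i$ and $A_{ic}$ the $c$-th column of $A_i$. For integers $p,q$ define the label

$$Z_c^{p,q}(i)=\big(\lfloor2^px_{ic}/b\rfloor,\ \lfloor2^qQ^{-1}A_{ic}\rfloor\big).$$

Increasing $p$ or $q$ refines the label. For $u\in\{0,\dots,d-1\}^n$ let $\mathcal P_u^F$ be the partition of $\{1,\dots,M\}$ by the labels $Z_c^{u_c,-u_c}$, $1\le c\le n$. Let $\mathcal P_u^F(i)$ be the cell of $i$.

For a nonempty set $S$ of indices, choose $u$ and $i\in S$ uniformly and independently. Put

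$$\ell_u^F(i)=\log|S\cap\mathcal P_u^F(i)|,\qquad\bar\ell^F(i)=\mathbb E_u\ell_u^F(i),\qquad\mathcal E(S,F)=\mathbb E_i\bar\ell^F(i).$$

Call $(S,F)$ *admissible* if $\|(bQ)^{-1}A_i(x_j-x_i)\|\le W:=2kn2^d$ for all $i,j\in S$. Let

$$\Psi=\sup\{\mathcal E(S,F)-\kappa\varphi(F):(S,F)\text{ admissible}\}.$$

This supremum is finite. The set of all indices is admissible with the frame $(1,I)$, whose partitions have $2^{O(nd)}$ cells. Hence

$$\log M\le\Psi+\kappa(1-2^{-k})\log(1/\delta)+O(nd).$$

It is therefore enough to prove that $\Psi\le n^2$. **Assume that $\Psi>n^2$.** Fix an admissible pair $(S,F)$, $F=(b,Q)$, with $\mathcal E(S,F)-\kappa\varphi(F)\ge\Psi-1$, and put $G=bQ/\delta$.

**Lemma 4.2** *There is $C_1=O(1)$ with the following property. For a frame $F'=(b',Q')$ put*
$$\rho=\|(b'Q')^{-1}bQ\|,\qquad\Theta=\Psi+\kappa\varphi(F')+k\log(1+\rho)+C_1.$$
*Then $\mathcal E(E,F')\le\Theta$ for every nonempty $E\subset S$. Moreover, $\mathbb P(\bar\ell^{F'}(i)>\Theta+s)\le2^{-s}$ for $s\ge0$.*

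*Proof.* Divide $E$ into classes by the labels $Z_c^{0,-d}$ of $F'$. In each class fix an index $o$ and put $y_j=(b'Q')^{-1}A_o(x_j-x_o)$. Then $\|y_j\|\le\rho W$. Within the class, $(b'Q')^{-1}A_i(x_j-x_i)$ differs from $y_j-y_i$ by at most $\sqrt k\,n2^d\le W/2$.

So each class splits into $O((1+\rho)^k)$ pieces that are admissible with $F'$. Each cell of $\mathcal P_u^{F'}$ meets at most one class. The splitting thus lowers the mean logarithmic cell size by at most $k\log(1+\rho)+O(1)$. The definition of $\Psi$ gives the first claim.

Let $E=\{i\in S:\bar\ell^{F'}(i)>\Theta+s\}$. If $E\ne\emptyset$, Jensen's inequality gives $\mathcal E(E,F')\ge\Theta+s-\log(|S|/|E|)$. The second claim follows. □

**Lemma 4.3** *For every frame $F'$ and all $s,\tau>0$,*

$$\mathbb P\big(|\ell_u^{F'}(i)-\bar\ell^{F'}(i)|>2n\log d+s+\tau\big)\le2^{-s}+2\exp\big(-2\tau^2/(nk^2d^2)\big).$$

*Proof.* Omit $F'$ from the notation. Let $|u-u'|_0$ be the Hamming distance, and put $r=2n\log d+s$. A cell of $\mathcal P_u$ meets at most $2^{kd|u-u'|_0}$ cells of $\mathcal P_{u'}$. So the inequality
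$$\ell_{u'}(i)\ge\ell_u(i)-kd|u-u'|_0-r$$
fails for a fraction at most $2^{-r}$ of the indices. Outside a fraction $2^{-s}$ it holds for all $u,u'$ simultaneously.

For such $i$, the function $u\mapsto\min_{u'}(\ell_{u'}(i)+kd|u-u'|_0)$ lies between $\ell_u(i)-r$ and $\ell_u(i)$. Apply Proposition 4.1 to it. □

Let $\mathcal N$ be a maximal $1$-separated subset of $\{G^T\xi:\|\xi\|\le1\}$. Call $(u,i)$ *regular* if $\ell_u^F(i)\ge n^2/2$ and

$$\ell_u^{F'}(i)-\ell_u^F(i)\le\kappa(\varphi(F')-\varphi(F))+\tfrac14\eta n\log R_\lambda \tag{4.2}$$

whenever $\lambda\in\mathcal N$, $\log R_\lambda\ge t_0/2$, and $F'$ is $(b/R_\lambda,Q)$ or $(b,QT_\lambda)$.

**Lemma 4.4** *The pair $(u,i)$ is regular with probability at least $0.9$.*

*Proof.* The variable $\bar\ell^F(i)-\Psi-\kappa\varphi(F)$ has mean at least $-1$. By Lemma 4.2 its positive part has mean $O(1)$, and hence so does its negative part. Markov's inequality and Lemma 4.3 with $s=\tau=n$ give, with probability at least $0.95$,

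$$\ell_u^F(i)\ge\Psi+\kappa\varphi(F)-O(n\log n)\ge n^2/2.$$

For both frames $F'$ we have $\rho=R_\lambda$. Apply Lemmas 4.2 and 4.3 with $s=(k+1)\log R_\lambda$ and $\tau=\frac18\eta n\log R_\lambda$. Since $\eta^2n/d^2\to\infty$, outside an event of probability $O(R_\lambda^{-k-1})$ we have

$$\ell_u^{F'}(i)\le\Psi+\kappa\varphi(F')+\tau+O(n\log n+\log R_\lambda).$$

The error terms in both displays are $o(\tau)$. As $\mathcal N$ is $1$-separated, the exceptional probabilities over $R_\lambda\ge2^{t_0/2}$ sum to $o(1)$. □

Put $H(p,q)=\log|S|-\mathcal E(S,(2^{-p}b,2^{-q}Q))$ and

$$I_t=H(t,0)+H(0,t)-H(0,0)-H(t,t).$$

Thus $I_t$ is the mutual information, given the cell, between the next $t$ binary digits of the point and those of the matrix, averaged over $u$. The random offsets $u_c$ serve to make it small.

**Lemma 4.5** *For some $t\in\{t_0,2t_0,4t_0,\dots,2^{L-1}t_0\}$ we have $I_t=O(nt/L)$.*

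*Proof.* For these $t$ we have $4t\le d$ and $t/d\le1/L$.

For a finitely supported probability $\pi$ on $\mathbb Z^2$, let $\Phi(\pi)$ be the expected entropy of $(Z_c^{s_c}(i))_{c\le n}$. Here $i$ is uniform in $S$, the labels refer to $F$, and the $s_c$ are independent with law $\pi$. Then $H(p,q)$ is the value of $\Phi$ at the law of $(u_1+p,-u_1+q)$.

Each expression $H(p+t,q)+H(p,q+t)-H(p,q)-H(p+t,q+t)$ is a conditional mutual information, so it is nonnegative. Adding the four with $p,q\in\{-t,0\}$ gives
$$I_t\le H(t,-t)+H(-t,t)-H(t,t)-H(-t,-t).$$
By Lemma 4.2 and the choice of $(S,F)$,
$$2H(0,0)-H(t,t)-H(-t,-t)\le\kappa\big(\varphi(4^tG)+\varphi(4^{-t}G)-2\varphi(G)\big)+O(t)=O(nt/L).$$
Hence

$$I_t\le H(t,-t)+H(-t,t)-2H(0,0)+O(nt/L). \tag{4.3}$$

Let $s^*=(2d,2d)$. For $-t\le p,q\le2t$ with $p+q\ge0$, let $\pi_{p,q}$ give mass $1/d$ to each $(v,-v)$ with $v\in\mathbb Z$, $p\le v<d-q$, and the remaining mass to $s^*$. Put $g(p,q)=\Phi(\pi_{p,q})$. Then $g=H$ at the three points in (4.3).

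Moving mass of $\pi$ from $s=(v,-v)$ to $s^*$ increases $\Phi$ at the rate

$$\sum_c\mathbb E\,\mathrm{Ent}\big(Z_c^{s^*}\mid Z_c^{s},\ (Z_{c'}^{s_{c'}})_{c'\ne c}\big),$$

where $\mathrm{Ent}$ is conditional entropy. This rate lies in $[0,O(nd)]$. It changes by $O(n)$ when $v$ changes by one. It does not increase when further mass is moved to $s^*$, because the conditioning becomes finer.

Increasing $p$ by $t$ moves mass $t/d$. Therefore, for $p'\ge p+t$ and $q'\ge q$ in the above range,

$$g(p'+t,q')-g(p',q')\le g(p+t,q)-g(p,q)+O(nt^2/d).$$

The same holds with the two variables interchanged. Consequently

$$g(t,t)-g(t,-t)\ge2[g(t,2t)-g(t,t)]-O(nt/L),$$
$$g(t,t)-g(-t,t)\ge2[g(2t,2t)-g(t,2t)]-O(nt/L).$$

Put $a(t)=(g(t,t)-g(0,0))/t\in[0,O(n)]$. Adding the last two inequalities and using (4.3), we get
$$I_t\le4t\,(a(t)-a(2t))+O(nt/L).$$
The $L$ differences $a(t)-a(2t)$ telescope, so one of them is at most $O(n/L)$. □

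*Proof of Theorem 4.1.* Fix $t$ from Lemma 4.5. We obtain a contradiction in three steps.

1) *Many coarse incidences.* Consider $u$ and a cell $S_0=S\cap\mathcal P_u^F(i)$. For $j\in S_0$, let $\bar x_j$ and $\bar A_j$ be formed by the fractional parts of $2^{u_c}x_{jc}/b$ and $2^{-u_c}Q^{-1}A_{jc}$. The integer parts are constant on $S_0$. Hence, for a matrix $D$ depending only on $u$ and the cell,

$$w_{ij}:=(bQ)^{-1}A_i(x_j-x_i)=(D+\bar A_i)(\bar x_j-\bar x_i)\qquad(i,j\in S_0). \tag{4.4}$$

Define

$$X(i)=\big(\lfloor2^t\bar x_i\rfloor,\lfloor2^tD\bar x_i\rfloor\big),\qquad V(i)=\lfloor2^t\bar A_i\rfloor,\qquad\omega(i)=\lfloor2^t(D+\bar A_i)\bar x_i\rfloor.$$

By admissibility, $\lfloor2^tD\bar x_i\rfloor$ and $\omega(i)$ each take at most $J=2^{O(d)}$ values on $S_0$. Let $S_X(i)$, $S_V(i)$ and $S_{XV}(i)$ be the classes of $i$ in $S_0$ under $X$, $V$ and $(X,V)$. Put

$$\iota(u,i)=\log\frac{|S_0|\,|S_{XV}(i)|}{|S_X(i)|\,|S_V(i)|}.$$

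Then $\mathbb E\iota\le I_t+\log J=O(nt/L)$. Also $\mathbb E2^{-\iota}\le1$, so the negative part of $\iota$ has mean at most $1$. Thus $\iota\le\beta nt$ with probability at least $0.9$, where $\beta=C_2/L$ and $1\le C_2=O(1)$.

By Lemma 4.4 we can now fix $u$, a cell $S_0$, and $S_1\subset S_0$ with $|S_1|\ge|S_0|/2$, such that $(u,i)$ is regular and $\iota(u,i)\le\beta nt$ for all $i\in S_1$. In particular $|S_0|\ge2^{n^2/2}$.

To respect the order in (4.1), we prune twice.

- Let $S_2$ consist of those $i\in S_1$ for which at least $|S_X(i)|/8$ elements of $S_1\cap S_X(i)$ exceed $i$.
- Let $S_3$ consist of those $i\in S_2$ for which at least $|S_V(i)|/(8J)$ elements $i'\ge i$ of $S_2$ have the same $V$ and $\omega$ as $i$.

The first pruning removes at most $|S_0|/8+2^{nt}J$ elements, and the second at most $|S_0|/8$. So $|S_3|\ge|S_0|/8$.

Let $i\in S_3$. By the bound on $\iota$, the $X$-classes of the corresponding elements $i'$ have total size at least $2^{-\beta nt}|S_0|/(8J)$. At least one eighth of each such class consists of indices $j\in S_1$ with $j>i$. Comparing $j$ with $i'$ and $i'$ with $i$ in (4.4) gives
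$$\|w_{ij}\|\le r:=4kn2^{-t}.$$
With $\theta=2^{-2\beta nt}$, there are at least $2\theta|S_0|$ such $j$.

Mark every $\lceil\theta|S_0|\rceil$-th element of $S_0$ and the last one. There are at most $2/\theta$ marks. So some mark $i_0$ is the first mark $\ge i$ for all $i$ in a set $E_1\subset S_3$ with $|E_1|\ge\theta|S_0|/16$. Put $E_2=\{j\in S_1:j>i_0\}$. Each $i\in E_1$ keeps at least $\theta|S_0|$ of its indices $j$ in $E_2$.

Let $\mu$ be the measure on $\mathbb R^k$ that places mass $|S_0|^{-2}$ at $w_{ij}$ for each $(i,j)\in E_1\times E_2$. By the above and (4.1),

$$\mu\{\|w\|\le r\}\ge2^{-4\beta nt}/16,\qquad\mu\{\|Gw\|<1\}=0. \tag{4.5}$$

2) *Decay of $\hat\mu$.* Let $\xi\in\mathbb R^k$, $\lambda=G^T\xi$ and $\rho=\max\{1,\|\xi\|\}$. Choose $\lambda_0\in\mathcal N$ within distance $1$ of $\lambda/\rho$, and write $R=R_{\lambda_0}$, $T=T_{\lambda_0}$. Then $\|\lambda\|\le2\rho R$.

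Suppose first that $\log R\ge t/2$. By (4.4), Proposition 4.2 applies to $|S_0|^2\hat\mu(\lambda)$, with $y_i=-\bar A_i^T\lambda$, $z_j=\bar x_j$ and $Y=2k\rho R$.

For fixed $j$, the indices $j'$ counted in $N_2$ lie in at most $3^n$ cells of $\mathcal P_u^{(b/R,Q)}$. If $(i,i')$ is counted in $N_1$, each column $v$ of $\bar A_i-\bar A_{i'}$ satisfies
$$\|T^{-1}v\|^2=\|v\|^2+\langle\lambda_0,v\rangle^2=O(1).$$
So for fixed $i$ the indices $i'$ lie in $2^{O(n)}$ cells of $\mathcal P_u^{(b,QT)}$. Each of these cells contains an element of $S_1$. By (4.2) and Lemma 4.1,
$$N_1N_2\le2^{O(n)}|S_0|^4R^{-\kappa+\eta n/2},\qquad\text{so}\qquad|\hat\mu(\lambda)|\le2^{O(n)}\rho^{n/2}R^{-\eta n/4}.$$

If $\log R<t/2$, we use $|\hat\mu|\le1$. With $\nu=\lfloor\eta n/4\rfloor-k-1$, both cases give

$$(1+\|G^T\xi\|)^{\nu+k+1}|\hat\mu(G^T\xi)|\le2^{t\nu/2+O(n)}(1+\|\xi\|)^n. \tag{4.6}$$

3) *Comparison.* Fix an even smooth function $\chi\ge0$ on $\mathbb R^k$, supported in $\{\|w\|\le1/2\}$, with $\chi\ge1$ on $\{\|w\|\le1/4\}$ and $|\hat\chi(\xi)|\le Ce^{-c\sqrt{\|\xi\|}}$. A standard Gevrey bump function has these properties. Then $|\hat\chi(\xi)|\le2^{O(n\log n)}(1+\|\xi\|)^{-n-k-1}$. Put

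$$\Gamma(w)=\int\chi(G(w-w'))\,d\mu(w')=\int\hat\chi(\xi)\,\hat\mu(G^T\xi)\,e^{2\pi\mathrm i\langle G^T\xi,w\rangle}\,d\xi.$$

By (4.5), $\Gamma$ vanishes near $0$. Taylor's formula of order $\nu$ and (4.6) give, for $\|w\|\le r$,

$$\Gamma(w)\le2^{t\nu/2+O(n\log n)}r^\nu\int\frac{d\xi}{(1+\|G^T\xi\|)^{k+1}(1+\|\xi\|)^{k+1}}\le\frac{2^{-t\nu/2+O(n\log n)}}{\det(I+GG^T)^{1/2}}.$$

Since $r\le1$, the ball $\{\|w\|\le r\}$ is covered by $O(\det(I+GG^T)^{1/2})$ translates of $\{\|Gw\|\le1/4\}$ centred in that ball. Summing $\Gamma$ over the centres, we obtain

$$\mu\{\|w\|\le r\}\le2^{-t\nu/2+O(n\log n)}\le2^{-\eta nt/9}.$$

Here we used $n\log n=o(\eta nt)$. Take $K_0=40C_2$, so that $\eta=40\beta$. For large $n$ this contradicts (4.5). Hence $\Psi\le n^2$. □

## 5 The Generalized Cutting Plane Method

The method (see [13]) starts at any $x_1\in B$. After the calls at $x_1,\dots,x_j$ it forms $g_j=\max_{i\le j}h_{x_i}$ and chooses a minimizer $x_{j+1}$ of $g_j$ on $B$. It stops when

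$$\min_{i\le j}f(x_i)\le g_j(x_{j+1})+\varepsilon.$$

Since $g_j\le f$ on $B$, the best queried point is then an $\varepsilon$-minimizer.

**Theorem 5.1** *Let $k\ge2$ and $n\ge2^k$. On every $k$-problem and for every $0<\varepsilon\le1$, the generalized cutting plane method stops after at most*

$$C(n,k)\,\varepsilon^{-(1-2^{-k})n-C_kn/\log n}$$

*calls. In the worst case every method, deterministic or randomized, needs at least $\varepsilon^{-(1-2^{-k})(n-2^k+1)+o(1)}$ calls as $\varepsilon\to0$. Thus (1.2) holds.*

*Proof.* Suppose that $x_1,\dots,x_M$ have been queried. For $i<j$ the method did not stop at step $j-1$, so

$$h_{x_i}(x_j)\le g_{j-1}(x_j)<f(x_i)-\varepsilon=h_{x_i}(x_i)-\varepsilon.$$

Let the rows of $A_i$ be the slopes of $h_{x_i}$. Then $\|A_i(x_j-x_i)\|\ge|h_{x_i}(x_j)-h_{x_i}(x_i)|>\varepsilon$, and Theorem 4.1 applies. The lower bound is Theorem 3.1. □

## 6 Supports with $n$ Pieces

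In this section we show that a small Besicovitch set would make supports with $n$ pieces no better than grid search.

**Lemma 6.1** *Suppose that some Besicovitch set in $\mathbb R^{m_0+1}$ has upper Minkowski dimension less than $m_0+1$. Then there are an integer $m$ and $\eta\in(0,1/2)$, with $\eta m\ge4$, such that the following holds. For every small $\rho$ there is a map $a_\rho:[0,1]^m\to\rho\mathbb Z^m$, bounded uniformly in $\rho$, such that for every $s\in[-1,1]$ the set*
$$\{a_\rho(y)+sy:y\in[0,1]^m\}$$
*is covered by $O(\rho^{-(1-2\eta)m})$ balls of radius $\rho$.*

*Proof.* Take finitely many translates of the set and dilate their union. This gives a bounded set of the same dimension that contains a segment $\{(a(y)+sy,s):|s|\le2\}$ for each $y\in[0,1]^{m_0}$. For some $c\in(0,1)$ and all small $\rho$, it meets at most $\rho^{-m_0-1+2c}$ cubes of the $\rho$-grid.

Call a height $s$ *bad* if its layer of the grid contains more than $\rho^{-m_0+c}$ of these cubes. The bad heights have measure at most $\rho^c$.

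Fix an integer $p\ge16/c$, and choose $\tau_1,\dots,\tau_p$ independently and uniformly in $[0,1]$. Consider the event that, for some $s\in\rho\mathbb Z\cap[-1,1]$, at least half of the heights $s+\tau_j$ are bad. Its probability is $O(\rho^{-1+cp/2})<1$. Fix shifts outside this event.

Put $m=pm_0$ and $\eta=c/(4m_0)$. Let $a_\rho(y_1,\dots,y_p)$ be the vector $(a(y_j)+\tau_jy_j)_{j\le p}$ rounded to $\rho\mathbb Z^m$. For $s$ in the grid, the covering number is $O(\rho^{-m+cp/2})$, as required. Every other $s\in[-1,1]$ is within $\rho$ of such a value. □

**Theorem 6.1** *Suppose that in some dimension there is a Besicovitch set whose upper Minkowski dimension is not full. Then for every sufficiently large $n$ there is $c>0$ such that:*

1) *$N(n,n,\varepsilon)\ge c\,\varepsilon^{-n}$ for all small $\varepsilon$;*

2) *for all small $\delta$ there are at least $c\,\delta^{-n}$ points in $[0,1]^n$, with a line through each, such that every line is at distance at least $\delta$ from all the other points.*

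*Proof.* We construct a field of directions whose lines, away from their starting points, stay in a set of small density.

Take $m$ and $\eta$ from Lemma 6.1, and fix an integer $q$ with $(1-\eta)^q\le\eta/8$. Let $R_0$ be a large integer. Until $R_0$ is fixed, implied constants do not depend on it. Put $R_i=R_0^{(1-\eta)^{-i}}$ for $i>-q$. For $i\ge1$ put

$$\ell_i=R_{i-1}/R_{i-q}\ge1,\qquad\rho_i=R_{i-q}/R_i.$$

For $x\in\mathbb R^m$ write $x=\ell_i(z+y)$ with $z\in\mathbb Z^m$ and $y\in[0,1)^m$, and define $v_i(x)=a_{\rho_i}(y)/R_{i-q}$. If $R_{i-1}\le|\sigma|\le R_i$, then

$$x+\sigma v_i(x)=\ell_iz+\frac{\sigma}{R_{i-q}}\Big(a_{\rho_i}(y)+\frac{R_{i-1}}\sigma\,y\Big).$$

By Lemma 6.1, for fixed $\sigma$ these points lie, modulo $\ell_i\mathbb Z^m$, in $O(R_i^{(1-2\eta)m})$ unit balls.

For $1\le j\le q$ put
$$v^{(j)}=\sum_{i\ge1,\ i\equiv j\ (\mathrm{mod}\ q)}v_i.$$
Fix $i\equiv j\pmod q$ and $\sigma$ as above. The terms after $v_i$ change $x+\sigma v^{(j)}(x)$ by $O(1)$. An earlier term $v_{i'}$ takes $O(R_{i'}^m)$ values, so the sum of the earlier terms takes at most $R_{i-q}^{3m}$ values.

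Let $H\ge R_{i-1}$ be an integer. It follows that the fraction of integer points of $[0,H]^m$ within distance $1$ of $\{x+\sigma v^{(j)}(x):x\in\mathbb R^m\}$ is

$$O\big(R_{i-q}^{3m}R_i^{(1-2\eta)m}\ell_i^{-m}\big)=O\big(R_{i-q}^{4m}R_i^{-\eta m}\big)=O(R_i^{-2}). \tag{6.1}$$

Now let $n>qm$. Write $x\in\mathbb R^{n-1}$ as $(x^{(1)},\dots,x^{(q)},x^{(0)})$ with $x^{(1)},\dots,x^{(q)}\in\mathbb R^m$, and put
$$v(x)=\big(v^{(1)}(x^{(1)}),\dots,v^{(q)}(x^{(q)}),0\big).$$
For large $R_0$ we have $\|v\|\le1$. For a large integer $H$ let

$$E=\{x+\sigma v(x):x\in\mathbb R^{n-1},\ \sigma\in\mathbb Z,\ R_0\le|\sigma|\le H\}.$$

There are $O(R_i)$ integers with $R_{i-1}\le|\sigma|\le R_i$. By (6.1), the fraction of integer points of $[0,H]^{n-1}$ within distance $1$ of $E$ is $O(\sum_{i\ge1}R_i^{-1})$. Fix $R_0$ so that this is below $1/2$. Let $P_0$ be the set of the remaining integer points, and put

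$$T=R_0\mathbb Z\cap[0,H],\qquad P=P_0\times T.$$

Then $|P|\ge cH^n$. For all $x\in\mathbb R^{n-1}$, $s_0\in T$ and $(x',s')\in P$ with $s'\ne s_0$,

$$\|x'-x-(s'-s_0)v(x)\|\ge1. \tag{6.2}$$

If $(x,s_0)\in P$, then (6.2) also holds for the other points of $P$ at height $s_0$. So the line through $(x,s_0)$ with direction $(v(x),1)$ is at distance at least $1/2$ from all other points of $P$. Dividing by $H$ proves 2).

For 1), consider any $(x,s)\in\mathbb R^n$. If $\operatorname{dist}(s,T)\ge1/10$, use the last coordinate vector and its negative. Otherwise let $s_0\in T$ be nearest to $s$. By (6.2), and because $P_0$ is $1$-separated,
$$\|x'-x-(s'-s)v(x)\|\ge2/5$$
for all but at most one $(x',s')\in P$. The entries of this vector are $n-1$ linear forms in $(x'-x,s'-s)$ with bounded coefficients. By (2.2) they give $n$ pieces satisfying (2.1) with a constant margin. Rescale $P$ into $B$ and apply Lemma 2.1 with $\gamma\asymp1/H$ and $\theta=1/|P|$. □

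**Corollary 6.1** *Suppose that (1.3) holds, or that for infinitely many $n$ the point–line configurations in Theorem 6.1 have $o(\delta^{-n})$ points as $\delta\to0$. Then every Besicovitch set, in every dimension, has full upper Minkowski dimension.*
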